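# Merging Beats Truncation: The Optimal Low-Rank Compression Rate for Nonexpansive Networks in NuMuon's Feasible Set

Claude

*Autonomous unpublished manuscript*

## Abstract

With unit radius, NuMuon trains each weight matrix over the set with spectral norm at most $1$ and nuclear norm at most $k$, in order to make the model easy to compress. We determine what this constraint guarantees for feedforward networks with $1$-Lipschitz activations. Suppose that the activations have $\beta$-Lipschitz Jacobians, the inputs lie in the unit ball, and the output head is norm-bounded and left uncompressed. We give a randomized, data-free rule that reduces every other matrix to rank $r\ge4k$ with root-mean-square output error

$$O\big(\min\{k/r,\ (k/r)^{3/2}+\beta(k/r)^2\}\big)$$

at every depth and width. The rule merges small singular directions instead of discarding them. For $\beta\ge1$, large $k$ and $r\le2^{k/2}$, this rate is optimal in the worst case, even among methods with unlimited data and fine-tuning. In the same range, plain and activation-aware SVD truncation can incur error $\Omega(k/r)$ on a network with $\beta=1$. Both lower bounds use purpose-built activations that do not act coordinatewise.

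## 1 Introduction

Low-rank factorization is a common way to reduce the cost of deploying a language model. Its success depends on the weights that training produces. Mohaghegh Dolatabadi et al. (2026) therefore proposed NuMuon, which adds a nuclear-norm budget $k$ to the Muon optimizer (Jordan et al., 2024). They found that NuMuon-trained models tolerate aggressive SVD-based compression much better than Muon-trained ones.

Their theory covers the update rule, its convergence, and the attraction of the weights to the feasible set. It leaves open the question that motivates the method: *given the training budget $k$, how accurately can the whole network be deployed at rank $r$, and by which compressor?*

For a single matrix, the Eckart–Young theorem gives worst-case spectral error $k/(r+1)$, attained by truncation. This suggests that $k/r$ is the natural rate for a network, perhaps multiplied by its depth, and that one should minimize the reconstruction error of each layer. We show that both suggestions are wrong for smooth networks. The optimal exponent is $3/2$, depth costs nothing, and minimizing layerwise reconstruction error can miss the optimal rate by a polynomial factor.

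Our results concern networks whose matrices lie in NuMuon's unit-radius feasible set, with $1$-Lipschitz activations, an uncompressed bounded head, and inputs in the unit ball. For these networks:

- We introduce **spectral merging**, which needs one SVD per matrix and no data. For $r\ge4k$ and $\beta$-smooth activations, its error is $O((k/r)^{3/2}+\beta(k/r)^2)$, independently of depth and width (Theorem 3.2).
- We prove a **matching lower bound** for all $\beta\in[1,\infty]$, provided $k$ is large and $4k\le r\le2^{k/2}$ (Theorem 5.1). It applies to every predictor that reads only $r$ linear features of the input.
- In the same range, we show that **truncation is polynomially suboptimal** in the worst case, with or without activation whitening (Theorem 5.2).
- For residual networks with $L$ blocks and branch scale $1/L$, we improve the upper bound to $O((k/r)^{3/2}/\sqrt L+\beta(k/r)^2)$ (Theorem 3.4).

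The lower bounds use gating activations built for the purpose. We do not treat attention layers, and we report no experiments.

## 2 Background

We write $\|\cdot\|$ for the Euclidean norm of a vector, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms of a matrix.

**NuMuon's Feasible Set.** For an integer $k\ge1$, let

$$\mathcal W_k=\{W:\ \|W\|_2\le1,\ \|W\|_*\le k\}.$$

Every $W\in\mathcal W_k$ satisfies $\|W\|_F^2\le\|W\|_2\|W\|_*\le k$. In Frank–Wolfe form with unit radius, NuMuon updates

$$W_{t+1}=(1-\gamma_t)W_t-\gamma_tU_{t,k}V_{t,k}^\top,\qquad\gamma_t\in(0,1],$$

where $U_{t,k}$ and $V_{t,k}$ hold the top $k$ singular vectors of the momentum. By convexity, a run that starts in $\mathcal W_k$ stays there, whatever the loss and the gradient noise. Our upper bounds therefore apply to every checkpoint of such a run.

**Networks.** We study

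$$x_0=x,\qquad x_l=\phi_l(W_lx_{l-1})\quad(1\le l\le L),\qquad F(x)=Hx_L.$$

All dimensions are arbitrary, and the activations $\phi_l$ may mix coordinates. A *rank-$r$ compression* replaces each $W_l$ by a matrix of rank at most $r$. It keeps the activations and the head $H$.

**Compression by Truncation.** Activation-aware methods minimize $\|(W-\widehat W)S\|_F$ over rank-$r$ matrices, for an invertible $S$ computed from data. This is the truncation step of ASVD (Yuan et al., 2023) and SVD-LLM (Wang et al., 2025). Plain SVD is the case $S=I$. The solution is $\widehat W=PW$, where $P$ projects orthogonally onto the top $r$ left singular vectors of $WS$.

## 3 Our Method

### 3.1 Motivation

Truncation leaves an error of size about $k/r$. On a given input, that error may point in exactly the direction that the next layer reads.

Suppose instead that the error has the same size, has mean zero, and is spread over about $r$ directions. The next matrix has squared Frobenius norm at most $k$, so it transmits only a $k/r$ fraction of the error's energy. This leaves squared error $(k/r)^3$. The nuclear budget is thus used twice: it limits the noise that one layer creates and the noise that the next layer lets through.

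Two difficulties remain. The nonlinearity turns part of the noise into bias, and there are arbitrarily many layers. We handle both by charging the noise and the bias to the energy that the hidden state loses along small singular directions. The total loss of energy is bounded at every depth.

### 3.2 Spectral Merging

Fix $r\ge4k$ and set

$$s=\lfloor r/2\rfloor,\qquad\theta=k/s,\qquad\text{so that}\qquad\theta\le\min\{1/2,\ 3k/r\}.$$

Let $W=\sum_i\sigma_iu_iv_i^\top$ be an SVD with $\sigma_1\ge\sigma_2\ge\dots>0$.

1. Keep $W^\circ=\sum_{i\le s}\sigma_iu_iv_i^\top$.
2. Split the remaining indices into consecutive groups of size $s$. The last group may be shorter.
3. Place each group into $s$ buckets by an independent, uniformly random injection.
4. Draw independent uniform signs $\varepsilon_i$, and merge each bucket $\mathcal B$ into one rank-one term:

$$\widehat T=\sum_{\mathcal B}\Big(\sum_{i\in\mathcal B}\varepsilon_i\sqrt{\sigma_i}\,u_i\Big)\Big(\sum_{i\in\mathcal B}\varepsilon_i\sqrt{\sigma_i}\,v_i\Big)^{\!\top},\qquad\widehat W=W^\circ+\widehat T.$$

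Write $T=W-W^\circ$ and $\Delta=\widehat W-W$. Let $\Pi$ project onto the orthogonal complement of the vectors $v_i$ with $i\le s$. Let $\mu(W)=\max_{i>s}\|u_i\|_4^2$, which is $0$ if there is no such index.

> **Proposition 3.1.** Let $W\in\mathcal W_k$ and $r\ge4k$. The following hold for every fixed vector $x$ and matrix $J$.
>
> (i) Always, $\widehat W\in\mathcal W_k$ and $\operatorname{rank}\widehat W\le r$. The ranges of $T$ and $\widehat T$ are orthogonal to the range of $W^\circ$. Each of $\|Tx\|$, $\|\widehat Tx\|$ and $\|\Delta x\|$ is at most $\theta\|\Pi x\|$.
>
> (ii) $\mathbb E\Delta=0$ and $\mathbb E\|J\Delta x\|^2\le(2\theta^2/s)\,\|J\|_F^2\,\|\Pi x\|^2$.
>
> (iii) $(\mathbb E\|\Delta x\|_4^4)^{1/2}\le18\,\mu(W)\,\theta^2\|\Pi x\|^2$.

*Proof sketch.* The singular values of $\widehat T$ are the bucket sums of the $\sigma_i$, and the grouping keeps each sum below $\theta$. The error consists of cross terms between indices in the same bucket. These terms are uncorrelated, and each is present with probability at most $1/s$. See Appendix A.1. ∎

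### 3.3 Error Analysis

> **Assumption 1 (Weights).** Every $W_l$ lies in $\mathcal W_k$. The head satisfies $\|H\|_2\le1$ and $\|H\|_F^2\le k$.
>
> **Assumption 2 (Activations).** Every $\phi_l$ is $1$-Lipschitz and has $\phi_l(0)=0$. It is also *$\beta$-smooth*, meaning $\|D\phi_l(z)-D\phi_l(z')\|_2\le\beta\|z-z'\|$. The value $\beta=\infty$ means that no smoothness is assumed.

For example, coordinatewise tanh and centered softplus satisfy Assumption 2 with $\beta=1$. ReLU satisfies it only with $\beta=\infty$.

Let $\widehat F$ be obtained by merging each $W_l$ independently, and let $\widehat x_l$ be its hidden states.

> **Theorem 3.2 (Compression at Every Depth).** Let Assumptions 1 and 2 hold, and let $r\ge4k$. For every input $x$:
>
> (a) Always, $\|\widehat F(x)-F(x)\|\le\|\widehat x_L-x_L\|\le3\theta\|x\|$.
>
> (b) If $\beta<\infty$, then
> $$\big(\mathbb E\|\widehat F(x)-F(x)\|^2\big)^{1/2}\le2\theta^{3/2}\|x\|+2\beta\theta^2\|x\|^2.$$
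>
> (c) If, in addition, the activations act coordinatewise, the last term can be replaced by $24\beta\mu\theta^2\|x\|^2$, where $\mu=\max_l\mu(W_l)$.

*Proof sketch.* The quantities $\|\Pi_l\widehat x_{l-1}\|^2$ sum to at most $\frac43\|x\|^2$ over all layers. We expand each layer's noise through one activation and the following matrix. The linear terms have mean zero, and their variances add. The remainders are quadratic in the noise, so their norms are also summable. The squared distance to a ball of growing radius combines the two estimates without requiring smoothness of the whole network. See Appendix A.2. ∎

The same rate holds for predictive distributions, with a weaker condition on the head and no dependence on the number of classes.

> **Corollary 3.3 (Softmax Outputs).** Let $W_l\in\mathcal W_k$ and $r\ge4k$, and let Assumption 2 hold with $\beta<\infty$. Let $H$ be any matrix whose rows have norm at most $M>0$. For $\|x\|\le1$, put $\pi=\operatorname{softmax}(Hx_L)$ and $\widehat\pi=\operatorname{softmax}(H\widehat x_L)$. Then
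> $$\mathbb E\,\mathrm{KL}(\pi\,\|\,\widehat\pi)\le2M^2e^{3M\theta}\big(\theta^{3/2}+\beta\theta^2\big)^2.$$

With skip connections, the independent errors of different blocks average out.

> **Theorem 3.4 (Residual Networks).** Let $x_l=x_{l-1}+L^{-1}W_l'\phi_l(W_lx_{l-1})$ and $F(x)=Hx_L$. Let Assumptions 1 and 2 hold with $\beta<\infty$, and let $W'_l\in\mathcal W_k$. Merge all $2L$ matrices independently to rank $r\ge4k$. For $\|x\|\le1$,
> $$\big(\mathbb E\|\widehat F(x)-F(x)\|^2\big)^{1/2}\le2e^2\,\theta^{3/2}/\sqrt L+2e^4\beta\theta^2.$$

Both results are proved in Appendix A.3.

### 3.4 Practical Considerations

**Wide Layers.** Inputs of width $d$ with coordinates of order one have norm about $\sqrt d$. Theorem 3.2(c) is designed for this scaling. If $\mu=O(d^{-1/2})$, as for a typical random unit vector, the error relative to $\|x\|$ is $O(\theta^{3/2}+\beta\theta^2)$. This delocalization is an extra condition, and NuMuon does not enforce it.

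**Rank Schedules.** Suppose $\|W_{t_0}\|_2\le1$ and all later updates have rank at most $k$. With $d$ the smaller matrix dimension, $\|W_t\|_*\le k+d\prod_{j=t_0}^{t-1}(1-\gamma_j)$. Our bounds apply with budget $k+1$ once the product is at most $1/d$.

**Biases.** Fix a reference input and measure every state relative to its trajectory. The recentered activations vanish at zero. Theorem 3.2 then applies with $\|x\|$ replaced by the distance to the reference input, provided the compressed biases are reset to preserve that trajectory.

## 4 Related Work

**Optimizers for Compressibility.** NuMuon and BMuon (Assalouh et al., 2026) modify Muon's update to favor compressible weights. We take NuMuon's feasible set as given and determine the best worst-case guarantee that it supports.

**Guarantees for Network Compression.** The usual perturbation argument adds the errors of the layers (Bartlett et al., 2017; Neyshabur et al., 2018). For truncation in our setting, it gives $O(Lk/r)$. Ledent et al. (2025) use Schatten norms to prove generalization bounds for approximately low-rank networks. Wang, Wang and Ziyin (2026) prove width-independent compressibility with depth treated as a constant.

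Closest to our analysis are works that propagate random compression noise. Arora et al. (2018) do so under measured noise-stability conditions. Daniely and Granot (2019) pass unbiased estimators through smooth activations at constant depth. The preprint arXiv:2612.08890 uses random compression to bound sample complexity under Frobenius and operator norm constraints. To our knowledge, neither the exponent $3/2$ for rank reduction nor its optimality has appeared before.

**Sources of Our Tools.** Merging rank-one terms with random signs comes from online recurrent learning (Tallec and Ollivier, 2018). Benzing et al. (2019) find the unbiased low-rank approximation of least total variance. Signed hashing is the idea behind CountSketch (Charikar et al., 2002). Our sorted assignment combines a deterministic norm bound with small variance in every direction. The energy argument is a dissipation inequality in the sense of Willems (1972). One lower bound adapts the index problem of one-way communication (Kremer et al., 1999).

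## 5 Optimality Results

Define the best possible worst-case error by

$$\mathcal E(k,r,\beta)=\sup_{F,\,\nu}\ \inf_{\widehat F}\ \big(\mathbb E_{x\sim\nu}\|\widehat F(x)-F(x)\|^2\big)^{1/2}.$$

Here $F$ ranges over feedforward networks of any depth and width satisfying Assumptions 1 and 2, and $\nu$ ranges over distributions on the unit ball. The infimum is over all rank-$r$ compressions. These may depend on $\nu$ and may have arbitrarily large weights.

> **Theorem 5.1 (The Optimal Rate).** There are universal constants $c,C,k_0>0$ such that, for $k\ge k_0$, $4k\le r\le2^{k/2}$ and $\beta\in[1,\infty]$,
> $$c\,\Phi\le\mathcal E(k,r,\beta)\le C\,\Phi,\qquad\Phi=\min\Big\{\frac kr,\ \Big(\frac kr\Big)^{3/2}+\beta\Big(\frac kr\Big)^2\Big\}.$$
> The lower bound holds with $L=1$, against every measurable function of $r$ linear features of $x$.

*Proof sketch.* Merging gives the upper bound. For the lower bound, the large singular directions carry an address, and the small ones carry more data than $r$ features can retain. A smooth gate reads a block of $k$ coordinates at that address, which forces error $(k/r)^{3/2}$. A more sharply curved gate decodes one bit of a long message, which forces error $\min\{k/r,\beta(k/r)^2\}$. See Appendix A.4. ∎

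There are thus three regimes.

| Smoothness | Optimal error, up to constants |
|---|---|
| $1\le\beta\le\sqrt{r/k}$ | $(k/r)^{3/2}$ |
| $\sqrt{r/k}\le\beta\le r/k$ | $\beta(k/r)^2$ |
| $\beta\ge r/k$ | $k/r$ |

One data-free rule is optimal in all three. Calibration and fine-tuning can improve its worst-case guarantee by at most a constant factor. Taking $k=\lfloor r/4\rfloor$ also shows that Muon's spectral bound alone permits constant error at every large rank $r$.

> **Theorem 5.2 (Truncation Is Suboptimal).** For $k\ge k_0$ and $4k\le r\le2^{k/2}$, there are a distribution $\nu$ on the unit ball and a network $F(x)=\phi(Wx)$, satisfying Assumptions 1 and 2 with $\beta=1$, such that
> $$\big(\mathbb E_{x\sim\nu}|\phi(PWx)-F(x)|^2\big)^{1/2}\ge c\,k/r$$
> for every orthogonal projection $P$ of rank at most $r$.

The theorem covers every choice of whitening matrix, though not subsequent fine-tuning. On the same network, merging has error $O((k/r)^{3/2})$. Within the st\-ated range, guaranteeing error $\epsilon$ at $\beta=1$ therefore takes rank $\Theta(k\epsilon^{-2/3})$, whereas truncation needs $\Omega(k/\epsilon)$.

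## 6 Conclusion and Future Work

For nonexpansive feedforward networks, we have determined the worst-case compression error that NuMuon's constraint guarantees, for large $k$ and $4k\le r\le2^{k/2}$. With smooth activations, the network compresses better than its individual matrices, because each layer filters the noise of the previous one. Truncation can miss this effect, while merging attains the optimal rate without data.

The main restriction is that each feedforward layer has gain at most one, which practical language models need not satisfy. Replacing this condition by measured Jacobian bounds, covering attention, and finding the optimal rate for a fixed coordinatewise activation remain open.

## Appendix A: Proofs

### A.1 Spectral Merging

*Proof of Proposition 3.1.* **(i)** Call the first $s$ indices group $0$. Each singular value in a later group is at most the average over the preceding group, which is full. A bucket contains at most one index from each later group. Hence its load satisfies

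$$\ell_{\mathcal B}:=\sum_{i\in\mathcal B}\sigma_i\le\frac1s\sum_i\sigma_i\le\theta.\tag{1}$$

In particular, $\sigma_i\le\theta$ for $i>s$.

Let $U$ and $V$ have columns $u_i$ and $v_i$ for $i>s$, and put $w_{\mathcal B}=\sum_{i\in\mathcal B}\varepsilon_i\sqrt{\sigma_i}\,e_i$. Then

$$T=U\Sigma V^\top,\qquad\widehat T=UQV^\top,\qquad\Sigma=\operatorname{diag}(\sigma_i)_{i>s},\qquad Q=\sum_{\mathcal B}w_{\mathcal B}w_{\mathcal B}^\top.$$

This proves the orthogonality of the ranges. The vectors $w_{\mathcal B}$ have disjoint supports, so the nonzero eigenvalues of $Q$ are the nonzero loads. Thus $\widehat W$ has rank at most $2s$, spectral norm at most $1$, and the same nuclear norm as $W$.

Both $Q$ and $\Sigma$ lie between $0$ and $\theta I$ in the semidefinite order, so $\|Q-\Sigma\|_2\le\theta$. Since $\|V^\top x\|\le\|\Pi x\|$, the three norm bounds follow.

**(ii)** Write $i\sim j$ when $i\ne j$ share a bucket. For a fixed vector $g$, let $\alpha_i=\langle u_i,g\rangle$ and $\zeta_i=\langle v_i,x\rangle$. The matrices $Q$ and $\Sigma$ have the same diagonal, so

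$$g^\top\Delta x=\sum_{i<j,\ i\sim j}\varepsilon_i\varepsilon_j\sqrt{\sigma_i\sigma_j}\,(\alpha_i\zeta_j+\alpha_j\zeta_i).$$

The products $\varepsilon_i\varepsilon_j$ with $i<j$ are centered and orthonormal. Therefore $\mathbb E\Delta=0$, and

$$\mathbb E\big[(g^\top\Delta x)^2\mid\text{buckets}\big]\le2\sum_{(i,j):\ i\sim j}\sigma_i\sigma_j\alpha_i^2\zeta_j^2.\tag{2}$$

Two indices share a bucket with probability $0$ if they are in the same group, and $1/s$ otherwise. Averaging (2) gives $\mathbb E(g^\top\Delta x)^2\le(2\theta^2/s)\|g\|^2\|\Pi x\|^2$. Summing over the rows of $J$ proves (ii).

**(iii)** Condition on the buckets and put $\omega_i=\sigma_i\sum_{j\sim i}\sigma_j\zeta_j^2$. By (1), $\sum_i\omega_i\le\theta^2\|\Pi x\|^2$. By (2), coordinate $p$ of $\Delta x$ has conditional second moment $V_p\le2\sum_i\omega_iu_i(p)^2$. The triangle inequality gives

$$\Big(\sum_pV_p^2\Big)^{1/2}\le2\sum_i\omega_i\|u_i\|_4^2\le2\mu(W)\theta^2\|\Pi x\|^2.$$

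Bonami's inequality states that $\mathbb Ef^4\le81(\mathbb Ef^2)^2$ for a polynomial $f$ of degree at most two in independent uniform signs (O'Donnell, 2014, Chapter 9). Apply it to each coordinate, sum, and average over the buckets. ∎

### A.2 Compression at Every Depth

*Proof of Theorem 3.2.*

**The Energy Budget.** Put $d_l=\|\Pi_l\widehat x_{l-1}\|^2$ and $d_l'=\|\Pi_lx_{l-1}\|^2$. By Assumption 2 and Proposition 3.1(i),

$$\|\widehat x_l\|^2\le\|W_l^\circ\widehat x_{l-1}\|^2+\|\widehat T_l\widehat x_{l-1}\|^2\le\|\widehat x_{l-1}\|^2-(1-\theta^2)d_l.$$

The same argument applies to the original network. Summing over layers and using $\theta\le1/2$ gives, for every outcome,

$$\sum_ld_l\le\mathcal D,\qquad\sum_ld'_l\le\mathcal D,\qquad\mathcal D:=\tfrac43\|x\|^2.\tag{3}$$

**Part (a).** The two preactivations at layer $l$ differ by

$$W_l^\circ(\widehat x_{l-1}-x_{l-1})+(\widehat T_l\widehat x_{l-1}-T_lx_{l-1}).$$

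The two summands are orthogonal, so

$$\|\widehat x_l-x_l\|^2\le\|\widehat x_{l-1}-x_{l-1}\|^2+2\theta^2(d_l+d_l').$$

By (3), $\|\widehat x_L-x_L\|^2\le4\theta^2\mathcal D\le9\theta^2\|x\|^2$. Since $\|H\|_2\le1$, this proves (a).

**Passing the Noise Through the Next Matrix.** Now let $\beta<\infty$. Set $W_{L+1}=H$ and $g_l(z)=W_{l+1}\phi_l(z)$. Each $g_l$ is $1$-Lipschitz and has $\|Dg_l(z)\|_F^2\le k$ everywhere. Define

$$z_l=W_lx_{l-1},\qquad m_l=W_l\widehat x_{l-1}\qquad(1\le l\le L+1),$$

and $\xi_l=\Delta_l\widehat x_{l-1}$ for $l\le L$. Thus $m_l$ is the compressed preactivation before layer $l$ adds its own noise. We have

$$z_{l+1}=g_l(z_l),\qquad m_{l+1}=g_l(m_l+\xi_l),$$

with $m_1=z_1$, $z_{L+1}=F(x)$ and $m_{L+1}=\widehat F(x)$.

Put $\delta_l=m_l-z_l$, $a_l=g_l(m_l)-g_l(z_l)$ and $J_l=Dg_l(m_l)$. Then

$$\delta_{l+1}=a_l+J_l\xi_l+R_l,\qquad\|a_l\|\le\|\delta_l\|,\tag{4}$$

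where $R_l=g_l(m_l+\xi_l)-g_l(m_l)-J_l\xi_l$.

Let $\mathbb E_{l-1}$ denote expectation conditional on the randomness of the first $l-1$ layers. That randomness determines $a_l$, $J_l$ and $\widehat x_{l-1}$, and is independent of $\Delta_l$. Proposition 3.1(ii) and $k/s=\theta$ give

$$\mathbb E_{l-1}[J_l\xi_l]=0,\qquad\mathbb E_{l-1}\|J_l\xi_l\|^2\le2\theta^3d_l.\tag{5}$$

Taylor's theorem gives $\|R_l\|\le\frac\beta2\|\xi_l\|^2$. For coordinatewise activations, it gives $\|R_l\|\le\frac\beta2\|\xi_l\|_4^2$. By Proposition 3.1(i) and (iii), respectively,

$$\big(\mathbb E_{l-1}\|R_l\|^2\big)^{1/2}\le\Lambda\theta^2d_l,\tag{6}$$

with $\Lambda=\beta/2$ in case (b) and $\Lambda=9\beta\mu$ in case (c).

**Accumulating the Remainders.** Let $\rho_l=\sum_{j<l}\|R_j\|$, and decompose

$$\rho_{L+1}=\sum_l\mathbb E_{l-1}\|R_l\|+\sum_l\big(\|R_l\|-\mathbb E_{l-1}\|R_l\|\big).$$

By (3) and (6), the first sum is at most $\Lambda\theta^2\mathcal D$. The second is a sum of martingale differences. Its second moment is at most $\Lambda^2\theta^4\,\mathbb E\sum_ld_l^2\le(\Lambda\theta^2\mathcal D)^2$. Therefore

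$$(\mathbb E\rho_{L+1}^2)^{1/2}\le2\Lambda\theta^2\mathcal D.\tag{7}$$

**Accumulating the Linear Terms.** Let $\psi_\rho(v)=(\|v\|-\rho)_+^2$, the squared distance from $v$ to the centered ball of radius $\rho$. If $p$ is the nearest point of that ball to $v$, then

$$\psi_\rho(v+w)\le\|v+w-p\|^2=\psi_\rho(v)+2\langle v-p,w\rangle+\|w\|^2.\tag{8}$$

By (4) and the triangle inequality,

$$\psi_{\rho_{l+1}}(\delta_{l+1})\le\psi_{\rho_l}(a_l+J_l\xi_l),\qquad\psi_{\rho_l}(a_l)\le\psi_{\rho_l}(\delta_l).$$

The radius $\rho_l$ is determined by the first $l-1$ layers. Hence (5) and (8) yield

$$\mathbb E_{l-1}\psi_{\rho_{l+1}}(\delta_{l+1})\le\psi_{\rho_l}(\delta_l)+2\theta^3d_l.$$

Since $\delta_1=0$, summing gives $\mathbb E\psi_{\rho_{L+1}}(\delta_{L+1})\le2\theta^3\mathcal D$.

**Completing the Proof.** We always have $\|v\|\le\sqrt{\psi_\rho(v)}+\rho$. Minkowski's inequality and (7) therefore give

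$$\big(\mathbb E\|\delta_{L+1}\|^2\big)^{1/2}\le\sqrt{2\theta^3\mathcal D}+2\Lambda\theta^2\mathcal D.$$

Substituting $\mathcal D$ and the two values of $\Lambda$ proves (b) and (c). ∎

### A.3 Softmax Outputs and Residual Networks

*Proof of Corollary 3.3.* Let $w=H(\widehat x_L-x_L)$. The hidden-state bound in Theorem 3.2(a) does not involve the head, so $\|w\|_\infty\le3M\theta$. Using $\log y\le y-1$,

$$\mathrm{KL}(\pi\|\widehat\pi)=\log\sum_i\pi_ie^{w_i}-\sum_i\pi_iw_i\le\sum_i\pi_i(e^{w_i}-1-w_i)\le\tfrac12e^{3M\theta}\sum_i\pi_iw_i^2.$$

The last sum equals $M^2\|H'(\widehat x_L-x_L)\|^2$, where $H'=\operatorname{diag}(\sqrt\pi)H/M$. For fixed $x$, the matrix $H'$ is deterministic and satisfies $\|H'\|_2\le\|H'\|_F\le1$. Apply Theorem 3.2(b) with head $H'$. ∎

*Proof of Theorem 3.4.* All original and merged matrices have spectral norm at most $1$. Hence every state, and every vector to which a matrix is applied, has norm at most $e$.

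Each original block is $(1+1/L)$-Lipschitz and $(\beta/L)$-smooth. By the chain rule, a composition of $\lambda_j$-Lipschitz, $\beta_j$-smooth maps has smoothness at most

$$\sum_j\beta_j\Big(\prod_{i<j}\lambda_i\Big)^2\prod_{i>j}\lambda_i.$$

So the composition $G_l$ of the original blocks after block $l$ is $e$-Lipschitz and $e^2\beta$-smooth.

Replace the $2L$ matrices one at a time, in their order of use. Each replacement changes the output by $h(\xi)-h(0)$, where $\xi=\Delta v$ and $\|v\|\le e$. Both $h$ and $v$ are determined by the earlier replacements. For $W_l$ and $W_l'$, respectively,

$$h(\xi)=HG_l\big(\widehat x_{l-1}+L^{-1}W_l'\phi_l(W_l\widehat x_{l-1}+\xi)\big),$$

$$h(\xi)=HG_l\big(\widehat x_{l-1}+L^{-1}W_l'\phi_l(\widehat W_l\widehat x_{l-1})+L^{-1}\xi\big).$$

In both cases $\|Dh(0)\|_F\le e\sqrt k/L$, and $h$ has smoothness at most $e\beta/L+e^2\beta/L^2\le2e^2\beta/L$.

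The terms $Dh(0)\xi$ are martingale differences. By Proposition 3.1(ii), each has second moment at most $2e^4\theta^3/L^2$. Their sum thus has root-mean-square norm at most $2e^2\theta^{3/2}/\sqrt L$.

Since $\|\xi\|\le e\theta$, each Taylor remainder has norm at most $e^4\beta\theta^2/L$. Summing the $2L$ remainders completes the proof. ∎

### A.4 Optimality

**A Common First Layer.** Put $k'=\lfloor k/2\rfloor$. Each construction below chooses an integer $m$ with $2r\le m\le Kr$, where $K$ is universal, and uses

$$W=I_{k'}\oplus\tau I_m,\qquad\tau=\frac k{2m}.$$

Then $W\in\mathcal W_k$, $\tau\le1$, and $\tau$ is within universal factors of $k/r$. Inputs have the form $x=(y,t)$ with $\|y\|,\|t\|\le1/2$, so that $Wx=(y,\tau t)$.

A maximal $\frac18$-separated subset of a ball of radius $R$ in $\mathbb R^n$ has at least $(8R)^n$ points, by comparison of volumes. The ball of radius $1/2$ in $\mathbb R^{k'}$ therefore contains at least $4^{k'}\ge2^{k-1}$ such points. Choose $k_0$ so that $2^{k-1}\ge K2^{k/2}$ for all $k\ge k_0$. We can then fix $\frac18$-separated *addresses* $y_1,\dots,y_m$ in that ball.

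**A Smooth Gate.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Put $b(v)=\chi(\|v\|^2)$. The maps $b(v)$ and $b(v)v$, together with their first two derivatives, are bounded in operator norm independently of the dimension.

The functions $\kappa_j(y)=b(20(y-y_j))$ have disjoint closed supports, and $\kappa_j(y_j)=1$. When $m=Nq$, split $u\in\mathbb R^m$ into blocks $u_1,\dots,u_N\in\mathbb R^q$ and define

$$\phi(y,u)=c_0\sum_{j=1}^N\kappa_j(y)\,b(u_j)\,u_j.\tag{9}$$

Near any point, at most one summand is nonzero. Hence there is a universal $c_0\in(0,1]$, independent of $K$, $N$ and $q$, for which $\phi$ satisfies Assumption 2 with $\beta=1$. For $\|t\|\le1/2$, we have $\phi(y_j,\tau t)=c_0\tau t_j$.

*Proof of Theorem 5.1.* For the upper bound, square the better of the bounds in Theorem 3.2(a) and (b), and average over $x\sim\nu$. Some outcome of the merging does at least as well as the average. Since $\theta\le3k/r$, this gives $\mathcal E\le C\Phi$.

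For the lower bound, let $\widehat F$ be any function of $r$ linear features of $(y,t)$. Every rank-$r$ compression has this form. Then $\widehat F$ is a function of $(y,Pt)$ for some orthogonal projection $P$ of rank $r$ on $\mathbb R^m$.

**The Term $(k/r)^{3/2}$.** Use (9) with $q=k$, $N=\lceil2r/k\rceil$ and $H=I_k$. Then $2r\le m\le3r$. Let $y=y_J$ with $J$ uniform on $\{1,\dots,N\}$. Let $t$ be independent and uniform on the sphere of radius $1/2$. The output is $F(x)=c_0\tau t_J$.

The reflection $t\mapsto2Pt-t$ preserves both $Pt$ and the law of $t$. Hence $\mathbb E[t\mid J,Pt]=Pt$. Conditional expectation minimizes squared error, so

$$\mathbb E\|\widehat F-F\|^2\ge c_0^2\tau^2\,\mathbb E\|((I-P)t)_J\|^2=\frac{c_0^2\tau^2}{4N}\Big(1-\frac rm\Big)\ge\frac{c_0^2\tau^3}4.$$

The last step uses $1/N=2\tau$ and $m\ge2r$. Thus $\mathcal E\ge c(k/r)^{3/2}$.

**The Term $\min\{k/r,\beta(k/r)^2\}$.** Take $m=32r$. By the volume bound, the ball of radius $1/4$ in $\mathbb R^m$ contains $\frac18$-separated points $p_a$ indexed by $a\in\{-1,1\}^m$. With $\lambda=\min\{1,\beta\tau\}$, define

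$$\varphi(y,u)=c_1\lambda\tau\sum_{j=1}^m\sum_aa_j\,\kappa_j(y)\,b\big(20(u/\tau-p_a)\big).$$

The summands have disjoint closed supports. The first and second derivatives of $\varphi$ are therefore $O(c_1\lambda)$ and $O(c_1\lambda/\tau)$. For a small universal $c_1$, the activation $\varphi-\varphi(0)$ satisfies Assumption 2. Take $H=1$. The constant $\varphi(0)$ does not affect the prediction problem, so we omit it.

Let $A$ be uniform on $\{-1,1\}^m$, let $J$ be uniform on $\{1,\dots,m\}$, and let $Z\sim N(0,10^{-6}I/m)$, all independent. Put $y=y_J$ and $t=p_A+Z$. The event $\Omega=\{\|Z\|\le1/40\}$ fails with probability at most $0.0016$, by Markov's inequality. Let $\nu$ be the law of $(y,t)$ conditional on $\Omega$. On this event, $\|t\|\le1/2$ and $F(x)=c_1\lambda\tau A_J$.

First work without conditioning on $\Omega$. The vector $Pt$ is the output of an $r$-dimensional Gaussian channel with signal energy at most $1/16$. The Gaussian capacity bound (Cover and Thomas, 2006) gives, in bits,

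$$I(A;Pt)\le\frac r2\log_2\Big(1+\frac{1/16}{10^{-6}\,r/m}\Big)=\frac r2\log_2(1+2\cdot10^6)<\frac m2.$$

By subadditivity of entropy,

$$\frac1m\sum_j\mathsf H(A_j\mid Pt)\ge\frac1m\mathsf H(A\mid Pt)\ge\frac12.$$

Suppose a predictor of $A_J$ from $(J,Pt)$ has error probability $p$. Fano's inequality and the concavity of the binary entropy $h_2$ imply $h_2(p)\ge1/2$, so $p\ge0.11$. Conditional on $\Omega$, the error probability is still at least $0.11-0.0016>0.1$.

Apply this to the sign of $\widehat F$, breaking ties arbitrarily. Whenever that sign is wrong, $|\widehat F-F|\ge c_1\lambda\tau$. Hence

$$\mathbb E_\nu|\widehat F-F|^2\ge0.1\,(c_1\lambda\tau)^2,$$

which gives $\mathcal E\ge c\min\{k/r,\beta(k/r)^2\}$.

Finally, the larger of $(k/r)^{3/2}$ and $\min\{k/r,\beta(k/r)^2\}$ is at least $\Phi/2$. ∎

*Proof of Theorem 5.2.* Use (9) with $q=1$, $N=m=\lceil4r/c_0^2\rceil$ and $H=1$. Let $\nu$ be uniform on the $2m$ points $x_j^\pm=(y_j,\pm e_j/2)$. Then

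$$F(x_j^+)-F(x_j^-)=c_0\tau.$$

Let $P$ be an orthogonal projection of rank at most $r$ on $\mathbb R^{k'+m}$, and put $\widehat F(x)=\phi(PWx)$. Since $\phi$ is $1$-Lipschitz,

$$|\widehat F(x_j^+)-\widehat F(x_j^-)|\le\tau\|P(0,e_j)\|.$$

Moreover, $\sum_j\|P(0,e_j)\|^2\le r$. By Cauchy–Schwarz, the average of $\|P(0,e_j)\|$ is at most $\sqrt{r/m}\le c_0/2$. The triangle inequality on each pair now gives

$$\mathbb E_\nu|\widehat F-F|\ge\frac1{2m}\sum_{j=1}^m\big(c_0\tau-\tau\|P(0,e_j)\|\big)\ge\frac{c_0\tau}4.$$

The root-mean-square error is at least as large, and $\tau\ge k/(2Kr)$. ∎
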